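\documentclass[DIV=14,letterpaper]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]

\newcommand{\V}[1]{\mathbf{#1}}
\newcommand{\CK}{C_{\mathrm{Korn}}}
\newcommand{\lmin}{\lambda_{\min}}

\title{A short convergence proof for block Schur complement preconditioning
of linear poroelasticity with Bernardi--Raugel and weak Galerkin elements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
Huang and Wang analyzed MINRES and GMRES with block Schur complement
preconditioners for a Bernardi--Raugel and weak Galerkin discretization of
linear poroelasticity. Their main result is that, on quasi-uniform meshes and
with the other coefficients fixed, convergence does not deteriorate as the mesh
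size $h$ tends to zero or the Lam\'e constant $\lambda$ tends to infinity.
Pure Dirichlet displacement conditions require a rank-one regularization of
size $h^d$, and mixed conditions require none. We give a short proof of this
result. The regularization is a multiple of the projection onto constants and
the Schur complement is a sum of three squares, so its spectral bounds follow
from the triangle inequality. One argument covers both kinds of boundary
conditions, with or without the facet unknowns. The bounds have no remainder
terms, and their convergence factors are no larger than the earlier ones, up to
the $\mathcal O(1/\lambda)$ terms that those contain. For GMRES, the earlier
explicit prefactor is obtained in a weighted norm. In the Euclidean norm we
obtain the same convergence factor with a different prefactor, also bounded
uniformly in $h$ and $\lambda$.

\medskip\noindent\textbf{Keywords:}
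Poroelasticity, Schur complement preconditioning, MINRES, GMRES,
Inherent regularization

\medskip\noindent\textbf{Mathematics Subject Classification (2020):}
65F08, 65F10, 65N30, 74F10

\section{Introduction}

Biot's model for the displacement $\V u$ and the fluid pressure $p$ of a porous
elastic body is
\begin{equation}\label{biot}
\begin{cases}
-\nabla\cdot\big(2\mu\,\varepsilon(\V u)+\lambda(\nabla\cdot\V u)\V I\big)
 +\alpha\nabla p=\V f,\\
\partial_t(\alpha\nabla\cdot\V u+c_0p)-\nabla\cdot(\kappa\nabla p)=g .
\end{cases}
\end{equation}
It is posed on a bounded connected Lipschitz polytope
$\Omega\subset\mathbb R^d$. Here $\varepsilon(\V u)$ is the symmetric gradient
and $\mu,\lambda,\alpha,c_0,\kappa$ are positive constants. The displacement is
prescribed on a part $\Gamma_{uD}$ of the boundary with positive measure, and
the traction on the remainder $\Gamma_{uN}$. The pressure is prescribed on
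$\Gamma_{pD}$ and its flux elsewhere. As in \cite{HW}, we speak of the
\emph{pure DBC scenario} if $|\Gamma_{uN}|=0$ and of the
\emph{mixed BC scenario} otherwise. In the first, constant pressures do no work
on any admissible displacement, and the discrete system degenerates as
$\lambda\to\infty$.

Parameter-robust preconditioners for \eqref{biot} are known for many
discretizations; see \cite{Adler,Boon,LMW,WeiZhao}. Huang and Wang \cite{HW}
combine Bernardi--Raugel (BR) displacements with lowest-order weak Galerkin
(WG) pressures and introduce a third field. In the pure DBC scenario they add a
rank-one term $\rho\V w\V w^T$ that leaves the solution unchanged. Their main
result \cite[Propositions 3.1, 3.2, 4.1, 4.2]{HW} gives residual bounds,
uniform in $h$ and $\lambda$, for MINRES with a block diagonal preconditioner
and for GMRES with a block triangular one.

The core of their proof is a two-sided bound for the Schur complement, for
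which they refer to \cite{HWreg}. It is obtained there in two stages. First,
the smallest eigenvalue of a regularized Stokes Schur complement is expanded in
$\rho$, with a remainder $\mathcal O(N\rho^2)$, where $N$ is the number of
elements; see also \cite{HWstokes}. Second, the fluid pressure is eliminated
from a block eigenvalue problem, and the coefficients and roots of the
resulting quadratic equation are estimated. The mixed BC scenario and the
system that retains the facet unknowns are stated in \cite{HW} without proof.

In this work both stages are replaced by Lemma~\ref{lem:schur}, which uses no
perturbation argument and no eigenvalue equation. The two scenarios differ only
in which of two pressures controls the other. We prove the uniform convergence
result (Theorem~\ref{thm:main}) under the assumptions of \cite{HW}: the meshes
are quasi-uniform, $\lambda$ is bounded away from zero, the other coefficients
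are fixed, and $\rho\sim h^d$ in the pure DBC scenario. We also recover the
explicit convergence factors of \cite{HW} (Proposition~\ref{pro:compare}).
No lemma of \cite{HW,HWreg,HWstokes} is used.

One point needs care. The GMRES argument in \cite{HW} equates the norm of a
polynomial in the preconditioned Schur complement with its largest modulus on
the spectrum. This is valid in a weighted norm, and in that norm we obtain the
prefactor printed in \cite{HW}. It is not valid in general in the Euclidean
norm, and converting between the norms directly would cost a power of $h$, as
in \cite{Bootland}. We avoid this loss with one more linear factor in the
residual polynomial. The resulting Euclidean prefactor is uniformly bounded,
but it is not the printed one.

Several ingredients are borrowed. The splitting of a pressure into its mean and
mean-free parts is used for Biot's model by Lee, Mardal, and Winther
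\cite{LMW}. The inf-sup argument is that of Bernardi and Raugel \cite{BR}.
The quadratic equation in Lemma~\ref{lem:diag} is the usual one for block
diagonal preconditioners \cite{SW} and appears in \cite{HW}. The first factor
$1-\xi$ in the GMRES polynomial is the device of \cite[Lemma A.1]{HWtri} and
\cite{SSR}.

Section~\ref{sec:disc} describes the discretization. Section~\ref{sec:conv}
contains the convergence proof, Section~\ref{sec:compare} compares the
constants with those of \cite{HW}, and Section~\ref{sec:concl} concludes.

\section{Discretization for poroelasticity}\label{sec:disc}

Let $\mathcal T_h$ belong to a shape-regular, quasi-uniform family of
simplicial meshes that resolve the boundary parts and have $N\ge2$ elements.
Let $m_-$ and $m_+$ be the smallest and largest element volumes. We write
$|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_1$ for the $L^2$
and $H^1$ norms, and $\|v\|_W^2=v^TWv$ for a positive semidefinite matrix $W$.
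Finite element functions are identified with their coefficient vectors. In this
section $c,C>0$ depend only on $\Omega$, its boundary parts, and the mesh
family.

The BR space $\V V_h^0$ consists of the fields vanishing on $\Gamma_{uD}$ that
are spanned by the continuous piecewise linear nodal basis fields and the
bubbles $\Phi_e\V n_e$. Here $\V n_e$ is a unit normal to the facet $e$, and
$\Phi_e$ is the product of the hat functions of its vertices. (For $d=1$ the
bubbles are redundant and are omitted from the basis.) A WG pressure
$p=(p^\circ,p^\partial)$ has one value $p_K$ per element and one value $p_e$
per facet, with $p_e=0$ on $\Gamma_{pD}$. Its weak gradient lies in
$RT_0(K)=P_0(K)^d+\V xP_0(K)$ on each element and is defined by
\begin{equation}\label{wgrad}
(\nabla_wp,\V r)_K=(p^\partial,\V r\cdot\V n)_{\partial K}
 -(p^\circ,\nabla\cdot\V r)_K,\qquad \V r\in RT_0(K).
\end{equation}
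For piecewise constant $z$, define the matrices $A,B,M,D,J$ by
\begin{gather*}
\|\V v_h\|_A=\|\varepsilon(\V v_h)\|,\qquad
z^TB\V v_h=(z,\nabla\cdot\V v_h),\qquad \|z\|_M=\|z\|,\\
\|p\|_D^2=c_0\|p^\circ\|^2+\kappa\Delta t\,\|\nabla_wp\|^2,\qquad Jp=p^\circ .
\end{gather*}
The first three are called $A_1,B^\circ,M_p^\circ$ in \cite{HW}. With the
Dirichlet data moved to the right-hand side, an implicit Euler step of length
$\Delta t$ reads
\begin{equation}\label{twofield}
\begin{bmatrix}2\mu A+\lambda B^TM^{-1}B&-\alpha B^TJ\\-\alpha J^TB&-D\end{bmatrix}
\begin{bmatrix}\V u_h\\p_h\end{bmatrix}
=\begin{bmatrix}\V b_1\\\V b_2\end{bmatrix}.
\end{equation}

For piecewise constant $z$ write $z=z_0+z_1$, where $z_0$ is the mean value of
$z$ in the pure DBC scenario and $z_0=0$ in the mixed BC scenario. Put
$Z=BA^{-1}B^T$. Let $\CK$ be the least constant such that
$\|\overline{\nabla\cdot\V v_h}\|^2\le\CK\|\varepsilon(\V v_h)\|^2$ on
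$\V V_h^0$, where the bar denotes the elementwise average. Since the divergence
is the trace of $\varepsilon$, we have $\CK\le d$. In the pure DBC scenario we
also have $\CK\le2$, because there
$2\|\varepsilon(\V v)\|^2=\|\nabla\V v\|^2+\|\nabla\cdot\V v\|^2$.

The two lemmas of this section are standard finite element facts. Their proofs
use the following classical results.
\begin{itemize}
\item Every mean-free $q\in L^2(\Omega)$ is the divergence of some
$\V v\in H_0^1(\Omega)^d$ with $\|\V v\|_1\le C\|q\|$ \cite[Chapter I]{GR}.
\item The piecewise linear Scott--Zhang interpolant $I_h$ can be chosen to
preserve zero values on $\Gamma_{uD}$, and
$\|I_h\V v\|_1+h^{-1}\|\V v-I_h\V v\|\le C\|\V v\|_1$ \cite{SZ}.
\item Korn's inequality $\|\V v\|_1\le C\|\varepsilon(\V v)\|$ holds for
fields vanishing on $\Gamma_{uD}$ \cite[Chapter 11]{BS}.
\end{itemize}

\begin{lem}\label{lem:infsup}
There is $\beta\in(0,1)$, independent of $h$, such that
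\begin{equation}\label{infsup}
\beta^2\|z_1\|^2\le\|z\|_Z^2\le\CK\|z_1\|^2
\quad\text{for all piecewise constant } z.
\end{equation}
\end{lem}

\begin{proof}
In both scenarios $(z_0,\nabla\cdot\V v_h)=0$, so
$\|z\|_Z=\sup_{\V v_h}(z_1,\overline{\nabla\cdot\V v_h})/\|\varepsilon(\V v_h)\|$.
This gives the upper bound.

For the lower bound, take $\V v$ vanishing on $\Gamma_{uD}$ with
$\nabla\cdot\V v=z_1$ and $\|\V v\|_1\le C\|z_1\|$. In the pure DBC scenario
the first result above provides it. In the mixed BC scenario, fix a smooth
field $\V v_*$ that vanishes on $\Gamma_{uD}$ and has unit flux through
$\Gamma_{uN}$. Apply that result to $z_1-(\int_\Omega z_1)\nabla\cdot\V v_*$
and add $(\int_\Omega z_1)\V v_*$. Now set
\[
\V v_h=I_h\V v+\sum_e c_e\Phi_e\V n_e,\qquad
c_e=\frac{\int_e(\V v-I_h\V v)\cdot\V n_e}{\int_e\Phi_e}.
\]
Then $\V v_h\in\V V_h^0$ has the same flux as $\V v$ through every facet, so
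$\overline{\nabla\cdot\V v_h}=z_1$. For an element $K$ adjacent to $e$, the
scaled trace inequality gives
\[
\|c_e\Phi_e\|_1^2\le C\big(h^{-2}\|\V v-I_h\V v\|_K^2
 +\|\nabla(\V v-I_h\V v)\|_K^2\big).
\]
Summing, we get $\|\varepsilon(\V v_h)\|\le C\|z_1\|$, which proves the lower
bound.
\end{proof}

\begin{lem}\label{lem:min}
We have $\lmin(A)\ge c\,m_-$ and
$\lmin(D)\ge c\,m_-\min\{c_0,\kappa\Delta t/h^2\}$.
\end{lem}

\begin{proof}
On an element $K$, the Gram matrix of the scalar hat and bubble functions is
$|K|$ times a fixed positive definite matrix. Hence
$\|\V v_h\|^2\ge c\,m_-|\V v_h|^2$, and Korn's inequality gives the first
claim. For the second, take $\V r=\V x-\V x_e$ in \eqref{wgrad}, where $\V x_e$
is the vertex of $K$ opposite $e$. This gives
$d|K|(p_e-p_K)=(\nabla_wp,\V r)_K$, so
$|K|(p_e-p_K)^2\le h^2\|\nabla_wp\|_K^2$. Summation yields
$m_-|p|^2\le C(\|p^\circ\|^2+h^2\|\nabla_wp\|^2)$.
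\end{proof}

Let $\tilde D$ be the Schur complement of $D$ obtained by eliminating
$p^\partial$. Then
\begin{equation}\label{Dtilde}
c_0\|p^\circ\|^2\le\|p^\circ\|_{\tilde D}^2
=\min_{p^\partial}\|(p^\circ,p^\partial)\|_D^2 .
\end{equation}

\section{Convergence analysis of MINRES and GMRES with block preconditioning:
Both BC scenarios}\label{sec:conv}

We first recall the system and the preconditioners of \cite{HW}. Let
$\epsilon=2\mu/\lambda$ and $\V w=M\V 1/|M\V 1|$, where $\V 1$ is the constant
vector of unit length. Take $\rho>0$ in the pure DBC scenario and $\rho=0$ in
the mixed BC scenario, and put
\[
F=\frac{2\mu}{\alpha^2}D,\qquad E=\epsilon M+\rho\V w\V w^T,\qquad
G=F+J^TEJ,\qquad H=M+\rho\V w\V w^T .
\]
In the unknowns $\V u_h$, $p=-\frac{\alpha}{2\mu}p_h$, and
$z=-\epsilon^{-1}M^{-1}B\V u_h-p^\circ$, system \eqref{twofield} has the
right-hand side $(\V b_1/(2\mu),-\V b_2/\alpha,0)$ and the matrix
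\[
\mathcal A=\begin{bmatrix}A&-\mathcal B^T\\-\mathcal B&-S_0\end{bmatrix},
\qquad \mathcal B=\begin{bmatrix}0\\B\end{bmatrix},\qquad
S_0=\begin{bmatrix}G&J^TE\\EJ&E\end{bmatrix}.
\]
The terms containing $\rho$ vanish on the solution, since $p^\circ+z$ is
mean-free in the pure DBC scenario. We call this the \emph{full} system.
Eliminating $p^\partial$ gives the \emph{reduced} system, which has the same
form with $\tilde D$ in place of $D$, $J=I$, and $p=p^\circ$. Everything below
applies to both. The Schur complement, its approximation, and the
preconditioners are
\[
S=S_0+\mathcal BA^{-1}\mathcal B^T,\quad
\hat S=\begin{bmatrix}G&0\\0&H\end{bmatrix},\quad
\mathcal P_d=\begin{bmatrix}A&0\\0&\hat S\end{bmatrix},\quad
\mathcal P_t=\begin{bmatrix}A&0\\-\mathcal B&-\hat S\end{bmatrix}.
\]
As in the analysis of \cite{HW}, these preconditioners are applied exactly and
GMRES is not restarted.

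The proof rests on two identities. First, $\V w^Tz$ is a multiple of
$\int_\Omega z$. With $\theta=\rho|\Omega|/\sum_K|K|^2$, so that
$\rho/m_+\le\theta\le\rho/m_-$, we have $\rho(\V w^Tz)^2=\theta\|z_0\|^2$.
Therefore
\begin{equation}\label{split}
\|z\|_E^2=(\epsilon+\theta)\|z_0\|^2+\epsilon\|z_1\|^2,\qquad
\|z\|_H^2=(1+\theta)\|z_0\|^2+\|z_1\|^2 .
\end{equation}
Second, for $y=(p,z)$,
\begin{equation}\label{squares}
\|y\|_S^2=\|p\|_F^2+\|p^\circ+z\|_E^2+\|z\|_Z^2,\qquad
\|y\|_{\hat S}^2=\|p\|_F^2+\|p^\circ\|_E^2+\|z\|_H^2 .
\end{equation}

Let $\tau=(\epsilon+\theta)/(1+\theta)$ and
$\phi=\frac{2\mu}{\alpha^2}\lmin(\tilde D)$, and define
\[
(s,\eta)=
\begin{cases}
\big(\min\{\tau,\epsilon+\beta^2\},\ (\rho+\epsilon m_+)/\phi\big)
 &\text{(pure DBC)},\\[2pt]
\big(\epsilon+\beta^2,\ \epsilon/\beta^2\big)&\text{(mixed BC)}.
\end{cases}
\]

\begin{lem}\label{lem:schur}
The eigenvalues of $T=\hat S^{-1}S$ lie in $[a,b]$, where
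\[
a=\frac{s}{(1+s)(1+\eta)},\qquad
b=\max\Big\{1+\tau,\ \CK+\epsilon+\frac{\epsilon}{\tau}\Big\}.
\]
\end{lem}

\begin{proof}
We claim that
\begin{equation}\label{two}
\|p\|_F^2+\|p^\circ\|_E^2\le(1+\eta)\|y\|_S^2,\qquad
\|z\|_Z^2+\|z\|_E^2\le(1+\eta)\|y\|_S^2 .
\end{equation}
In the pure DBC scenario, \eqref{Dtilde} gives
$\|p^\circ\|_E^2\le(\rho+\epsilon m_+)|p^\circ|^2\le\eta\|p\|_F^2$.
This proves the first inequality. The second follows from
\[
\|z\|_E^2\le\big(\|p^\circ+z\|_E+\sqrt\eta\,\|p\|_F\big)^2
\le(1+\eta)\big(\|p^\circ+z\|_E^2+\|p\|_F^2\big).
\]
In the mixed BC scenario, \eqref{infsup} gives $\|z\|_E^2\le\eta\|z\|_Z^2$, and
the same argument applies with the two pressures interchanged.
By \eqref{infsup} and \eqref{split}, $s\|z\|_H^2\le\|z\|_Z^2+\|z\|_E^2$.
Thus \eqref{two} yields $\|y\|_{\hat S}^2\le(1+\eta)(1+1/s)\|y\|_S^2$, which is
the lower bound.

For the upper bound, Young's inequality, \eqref{infsup}, and \eqref{split} give
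\begin{align}
\|p^\circ+z\|_E^2+\|z\|_Z^2
&\le(1+\tau)\|p^\circ\|_E^2+(1+1/\tau)\|z\|_E^2+\CK\|z_1\|^2\notag\\
&\le b\big(\|p^\circ\|_E^2+\|z\|_H^2\big).\label{upper}
\end{align}
Now add $\|p\|_F^2$ and use $b\ge1$.
\end{proof}

In particular, $\mathcal A$ is nonsingular. For later use, note that
\begin{equation}\label{bbound}
a<1,\qquad 1+s\le b\le1+\epsilon+\theta+\CK,\qquad
b/a\ge(1+s)^2/s\ge4 .
\end{equation}
Here we used $\beta^2\le\CK$, $\tau\le\epsilon+\theta$, and
$\epsilon/\tau\le1+\theta$.

Let $\psi(t)=(\sqrt{1+4t}-1)/2$, so that $\psi(t)(1+\psi(t))=t$, and put
$\delta=\psi(a)<1$ and $\ell=1+2\epsilon+\psi(b)$.

\begin{lem}\label{lem:diag}
The eigenvalues of $\mathcal P_d^{-1}\mathcal A$ lie in
$[-\ell,-\delta]\cup[1,\ell]$.
\end{lem}

\begin{proof}
Let $\xi\ne1$ be an eigenvalue, necessarily real, with eigenvector $(\V u,y)$.
The first block row gives $(1-\xi)\V u=A^{-1}\mathcal B^Ty$, so we may assume
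$\|y\|_{\hat S}=1$. With $c=\|y\|_{S_0}^2$ and $\zeta=\|z\|_Z^2$, the second
block row gives
\[
(\xi-1)(\xi+c)=\zeta,\qquad\text{that is,}\qquad
\xi^2-(1-c)\xi=c+\zeta\in[a,b].
\]
Since $0\le c\le2\|p\|_G^2+2\|z\|_E^2\le2+2\epsilon$, we get
$|\xi|(|\xi|-1-2\epsilon)\le b$, and hence $|\xi|\le\ell$. If $\xi<1$, then
$\zeta\ge0$ forces $\xi\le-c\le0$. Then $\xi^2+|\xi|\ge c+\zeta\ge a$, so
$\xi\le-\delta$.
\end{proof}

Write $q(t)=(\sqrt t-1)/(\sqrt t+1)$. For $0<t_1<t_2$ and $j\ge0$, the shifted
Chebyshev polynomial $Q_j$ of degree $j$ for $[t_1,t_2]$ satisfies
\begin{equation}\label{cheb}
Q_j(0)=1,\qquad |Q_j|\le2\,q(t_2/t_1)^j\ \text{ on }[t_1,t_2];
\end{equation}
see \cite[Section 3.1]{Greenbaum}. At step $j$, both MINRES and GMRES minimize
the residual over all residual polynomials of degree at most $j$ with value $1$
at $0$. It therefore suffices to exhibit one such polynomial.

\begin{pro}\label{pro:minres}
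The residuals of MINRES for $\mathcal A$ with preconditioner $\mathcal P_d$
satisfy
\[
\|\V r_{2k}\|_{\mathcal P_d^{-1}}\le
2\,q\big(\ell(\ell+1)/\delta\big)^k\,\|\V r_0\|_{\mathcal P_d^{-1}},
\qquad k\ge0 .
\]
\end{pro}

\begin{proof}
The quadratic $\pi(\xi)=\xi(\xi-1+\delta)=\delta+(\xi-1)(\xi+\delta)$ vanishes
at $0$. By Lemma~\ref{lem:diag}, it maps the spectrum into
$[\delta,\ell(\ell+1)]$. Use $Q_k\circ\pi$, with $Q_k$ chosen for this
interval.
\end{proof}

For GMRES we consider the Euclidean norm and the weighted norm given by
$\|(\V u,y)\|_*^2=m_+|\V u|^2+\|y\|_{\hat S}^2$. Put
\[
\chi=\sqrt{\frac{\CK\,m_+}{\lmin(A)}},\qquad
\omega=\sqrt{\frac{(\epsilon+\theta)m_+}{\lmin(G)}},\qquad
\Lambda=\chi+b\sqrt{\frac{m_+}{m_-}}+\omega .
\]

\begin{pro}\label{pro:gmres}
For $k\ge1$, the residuals of GMRES for $X=\mathcal P_t^{-1}\mathcal A$ satisfy
\begin{align}
\|\V r_k\|_*&\le2(b+\chi)\,q(b/a)^{k-1}\,\|\V r_0\|_*
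 &&\text{if it minimizes }\|\cdot\|_*,\label{gw}\\
|\V r_k|&\le6b\Lambda\sqrt{1+\epsilon+\theta}\;q(b/a)^{k-1}\,|\V r_0|
 &&\text{if it minimizes }|\cdot|.\label{ge}
\end{align}
\end{pro}

\begin{proof}
Block multiplication gives
\[
X=\begin{bmatrix}I&-A^{-1}\mathcal B^T\\0&T\end{bmatrix},\qquad
(I-X)\begin{bmatrix}\V u\\y\end{bmatrix}
=Ly:=\begin{bmatrix}A^{-1}B^Tz\\(I-T)y\end{bmatrix}.
\]
If $\V r_0=(\V u_0,y_0)$, then $(I-X)Q(X)\V r_0=LQ(T)y_0$ for every polynomial
$Q$. Choose $Q_j$ for $[a,b]$. Since $T$ is self-adjoint for the $\hat S$ inner
product, $Q_j(T)$ has norm at most $2q(b/a)^j$ with respect to
$\|\cdot\|_{\hat S}$. By \eqref{infsup},
\begin{equation}\label{ublock}
\sqrt{m_+}\,|A^{-1}B^Tz|\le\sqrt{m_+/\lmin(A)}\;\|z\|_Z\le\chi\|y\|_{\hat S}.
\end{equation}
Also $\|(I-T)y\|_{\hat S}\le b\|y\|_{\hat S}$. Hence
$\|Ly\|_*\le(b+\chi)\|y\|_{\hat S}$, and the polynomial $(1-\xi)Q_{k-1}(\xi)$
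proves \eqref{gw}.

For \eqref{ge} we use the fact that $F$ cancels in $\hat S-S$. Let
$[y]^2=\|p^\circ\|_E^2+\|z\|_H^2\le\|y\|_{\hat S}^2$. By \eqref{squares} and
\eqref{upper}, $|y^T(\hat S-S)y|\le b[y]^2$. Polarization gives
$|y'^T(\hat S-S)y|\le b[y'][y]$ for all $y,y'$. Taking $y'=(I-T)y$, we obtain
\begin{equation}\label{in}
\|(I-T)y\|_{\hat S}\le b[y]\le b\sqrt{(1+\epsilon+\theta)m_+}\;|y| .
\end{equation}
Thus $I-T$ takes us from the Euclidean norm to the $\hat S$ norm.

The map $L$ takes us back. Write $(I-T)y=(p',z')$. Then
$\sqrt{m_-}\,|z'|\le b\|y\|_{\hat S}$. Moreover $Gp'=-J^TEz$, so
$\|p'\|_G^2\le\|Jp'\|_E\|z\|_E\le\|p'\|_G\|z\|_E$, and
$\|p'\|_G\le\sqrt{\epsilon+\theta}\,\|y\|_{\hat S}$. Together with
\eqref{ublock}, this gives
\begin{equation}\label{out}
\sqrt{m_+}\,|Ly|\le\Lambda\|y\|_{\hat S}.
\end{equation}
For $k\ge2$, the polynomial $(1-\xi)^2Q_{k-2}(\xi)$ and
\eqref{in}--\eqref{out} yield
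\[
|\V r_k|\le|L\,Q_{k-2}(T)\,(I-T)y_0|
\le2b\Lambda\sqrt{1+\epsilon+\theta}\;q(b/a)^{k-2}|\V r_0| .
\]
By \eqref{bbound}, $q(b/a)\ge1/3$, and \eqref{ge} follows. For $k=1$ it follows
from $|\V r_1|\le|\V r_0|$.
\end{proof}

\begin{thm}\label{thm:main}
Fix the mesh family of Section~\ref{sec:disc} and positive numbers
$\mu,\alpha,c_0,\kappa,\Delta t,\lambda_0$. In the pure DBC scenario, let
$\rho/m_-$ stay in a fixed compact subset of $(0,\infty)$. In the mixed BC
scenario, let $\rho=0$. Then there are $C$ and $q_0<1$, independent of $h$ and
of $\lambda\ge\lambda_0$, with the following property. For the full and the
reduced system and for every initial guess, $2k$ steps of MINRES with
$\mathcal P_d$, or $k$ steps of GMRES with $\mathcal P_t$, give a relative
residual of at most $Cq_0^k$. The residual is measured in the norm being
minimized, which for GMRES may be either $|\cdot|$ or $\|\cdot\|_*$.
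\end{thm}

\begin{proof}
The numbers $\epsilon$, $m_+/m_-$, and $\theta$ are bounded, and so is $b$ by
\eqref{bbound}. In the pure DBC scenario, $\theta\ge\rho/m_+$ is bounded away
from zero, and $\phi\ge\frac{2\mu}{\alpha^2}c_0m_-$ by \eqref{Dtilde}. In both
scenarios, then, $1/s$ and $\eta$ are bounded, and so is $1/a$. Finally,
$\chi$ and $\omega$ are bounded by Lemma~\ref{lem:min}, \eqref{Dtilde}, and
$\lmin(G)\ge\lmin(F)$. Apply Propositions~\ref{pro:minres}
and~\ref{pro:gmres}.
\end{proof}

In the mixed BC scenario the constants are simply
$a=\beta^2/(1+\epsilon+\beta^2)$ and $b=1+\epsilon+\CK$. For the reduced system
in that scenario we also have $\omega\le\sqrt{m_+/m_-}$, so none of the bounds
involves $c_0$, $\kappa$, or $\Delta t$.

\section{Comparison with the earlier bounds}\label{sec:compare}

This section is not needed for Theorem~\ref{thm:main}. It checks that the
shorter proof does not weaken the explicit convergence factors. In the pure DBC
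scenario, \cite{HW} takes
\begin{equation}\label{rhoHW}
\rho=\frac{\beta^2m_+m_-}{m_++\gamma^2m_-},\qquad
C_1=\frac{\gamma^2\rho}{m_+},\qquad C_2=\CK+\frac{\rho}{m_-},
\end{equation}
where $\gamma=\V w^T\V 1\in(0,1]$, as in \cite{HWreg}. In the mixed BC scenario
put $C_1=\beta^2$ and $C_2=\CK$. Set
\[
a^*=\frac{C_1}{1+C_1}\cdot\frac{\phi}{\phi+\rho},\qquad b^*=1+C_2,\qquad
\delta^*=\psi(a^*),\qquad \ell^*=1+\psi(b^*).
\]
Apart from remainder terms, the convergence factors in \cite{HW} are
$q((\ell^*/\delta^*)^2)$ for MINRES and $q(b^*/a^*)$ for GMRES. The GMRES
prefactor is $2(2+\epsilon+C_2+\chi)$. Replacing $\CK$ by a larger admissible
constant only increases these quantities.

\begin{pro}\label{pro:compare}
Under the assumptions of Theorem~\ref{thm:main}, with $\rho$ as in
\eqref{rhoHW} in the pure DBC scenario, we have $b\le1+\epsilon+C_2$ and,
uniformly in $h$,
\[
q\big(\ell(\ell+1)/\delta\big)\le q\big((\ell^*/\delta^*)^2\big)
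 +\mathcal O(\epsilon),\qquad
q(b/a)\le q(b^*/a^*)+\mathcal O(\epsilon).
\]
\end{pro}

\begin{proof}
The first claim follows from \eqref{bbound} and $\theta\le\rho/m_-$. The
numbers $a,b,\delta,\ell$ differ from their limits as $\epsilon\to0$ by
$\mathcal O(\epsilon)$, uniformly in $h$, and they stay in a compact subset of
$(0,\infty)$. So it suffices to compare the limits, which we denote by the same
letters.

In the mixed BC scenario, $a=a^*$ and $b=b^*$. In the pure DBC scenario,
$C_1\le\theta<\beta^2\le\CK\le2$ and $s=\tau=\theta/(1+\theta)<1/2$. Hence
\[
(1+s)\,a=\frac{\theta}{1+\theta}\cdot\frac{\phi}{\phi+\rho}\ge a^*,\qquad
(1+s)\,b=\max\{(1+s)^2,(1+s)\CK\}\le1+\theta+\CK\le b^*,
\]
where we used $(1+s)^2\le1+2\theta$ and $s\,\CK\le1$. In both scenarios,
therefore, $b/a\le b^*/a^*$, $b\le b^*$, and $a\ge\frac23a^*$. The first of
these settles GMRES.

The other two give $\ell\le\ell^*$ and, by concavity of $\psi$,
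$\delta\ge\frac23\delta^*$. Since $b^*\ge1$ and $a^*\le\frac12$, we have
$1+1/\ell^*<1.62$ and $\delta^*<0.37$. Thus
\[
\frac{\ell(\ell+1)}{\delta}
\le\frac32\Big(1+\frac1{\ell^*}\Big)\delta^*\Big(\frac{\ell^*}{\delta^*}\Big)^2
<\Big(\frac{\ell^*}{\delta^*}\Big)^2 .\qedhere
\]
\end{proof}

Consequently, Proposition~\ref{pro:minres} implies the MINRES bounds
\cite[Propositions 3.1 and 4.1]{HW}. Estimate \eqref{gw} implies the GMRES
bounds \cite[Propositions 3.2 and 4.2]{HW} in the norm $\|\cdot\|_*$, and
\eqref{ge} gives their convergence factors in the Euclidean norm. The remainder
$\mathcal O(N\rho^2)$ is not needed.

Two steps of \cite{HW} are not reproduced. The first is the identity
$\|Q(T)\|=\max_i|Q(\lambda_i(T))|$, read in the Euclidean norm. It holds for
all $Q$ only if $T$ is symmetric. For the reduced system with mixed conditions,
for example, symmetry would force $F+\epsilon M=M$. We neither prove nor
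disprove the printed prefactor in the Euclidean norm.

The second is \cite[Lemma 3.1]{HW}, which bounds the spectrum of $H^{-1}(E+Z)$
below by $C_1+\epsilon+\mathcal O(N\rho^2)$. By \eqref{split}, the constant
vector is an eigenvector with eigenvalue $\tau$. On meshes with equal element
volumes, $\theta=C_1=\beta^2/2$, and $\tau\to C_1/(1+C_1)<C_1$ as
$\epsilon\to0$. That lower bound is therefore too large.
Proposition~\ref{pro:compare} shows that the convergence factors derived from
it are nevertheless correct.

\section{Conclusions}\label{sec:concl}

The uniform convergence of the two solvers of \cite{HW} follows from the
inf-sup condition and the identities \eqref{split} and \eqref{squares}. The
first identity diagonalizes the regularization. The second reduces the Schur
complement estimate to the triangle inequality, with the fluid pressure
controlling the third field under pure Dirichlet conditions, and the reverse
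under mixed conditions. The residual bounds then come from explicit
polynomials. The analysis assumes constant coefficients and exact application
of the preconditioners, so it does not cover the discontinuous coefficients,
inner iterations, or restarts used in the experiments of \cite{HW}.

\end{document}
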